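\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\ba{\bm{a}}\def\be{\bm{e}}\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}
\def\bu{\bm{u}}\def\bv{\bm{v}}\def\bt{\bm{\theta}}\def\btau{\bm{\tau}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\G{\mathbb{G}}
\def\MR{\mathcal{R}}\def\EN{\mathcal{E}}\def\F{\mathcal{F}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}

\title{The optimal activation function for solving quadratic equations:\\ a sharp threshold for spurious local minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Cai and Wei showed that a smooth activation function frees the least squares loss for $m$ real Gaussian quadratic equations in $n$ unknowns from spurious local minima once $m\gtrsim n$. We ask which activation function needs the fewest equations. Suppose that it falls from one to zero, with profile $\psi$, across a window of small width $w$. We prove that the spurious local minima disappear at
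\[
m_*=K\,(n-2)\,w^{-3}\log(1/w)\int\psi''(u)^2\,du,
\]
where $K$ is an explicit function of the truncation level. The threshold is sharp as $w\to0$, uniformly in $n\ge3$. For $m=\mu m_*$ with $0<\mu<1$, there are $w^{-(n-2)(1-\mu+o(1))}$ separated spurious local minimizers with high probability. Among all monotone activation functions with the given window, the cubic spline is asymptotically optimal. Hard truncation produces spurious local minima however large $m/n$ is.
\end{abstract}

\section{Introduction}\label{sec:intro}
Phase retrieval is the task of reconstructing a signal from intensity measurements. In its real form, we are given $\ba_1,\dots,\ba_m\in\R^n$ and
\[
y_k=(\ba_k^\top\bx)^2,\qquad k=1,\dots,m,
\]
and we look for $\pm\bx$. Throughout, $\bx\ne0$ and the $\ba_k$ are independent standard Gaussian vectors.

Wirtinger flow \cite{CLS} applies gradient descent to the least squares loss, starting from a spectral estimate. Its truncated successors \cite{CC,WGE} drop atypical equations at each step and need only $O(n)$ measurements. A different approach is to show that the loss has no \emph{spurious} local minimizers, meaning local minimizers that are not global. For least squares, this was proved with $O(n\log^3n)$ measurements in \cite{SQW} and with $O(n\log n)$ in \cite{CHLW3}. Li, Cai and Wei \cite{LCW} reached $O(n)$ by building the truncation into the loss:
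\begin{equation}\label{eq:loss}
f(\bz)=\frac1{2m}\sum_{k=1}^m\big((\ba_k^\top\bz)^2-y_k\big)^2\,
h\Big(\frac{(\ba_k^\top\bz)^2}{\|\bz\|^2}\Big)\,h\Big(\frac{my_k}{\|\by\|_1}\Big),\qquad \bz\neq0 .
\end{equation}
Their activation function $h$ equals one below a large level $\beta$, vanishes above $\gamma>\beta$, and has two bounded derivatives. Linear sample size has since been obtained for other losses \cite{CHLW1,CHLW2} and by overparametrization \cite{McR}. These results are sufficient conditions with unspecified constants, as is the general theory in \cite{MBM}. They cannot tell us which of two constructions is better.

More precise information comes from the Kac--Rice formula \cite{MBAB,AMS,MS,MBB}. It controls the expected number of local minima, and a large expectation does not show that any typically exist. In the direction of existence, Wang, D\'iaz and Jiang \cite{WDJ} recently found spurious minimizers of the nonsmooth $\ell_1$ loss near its population saddle points. They obtain probability at least $0.136$ as $m\to\infty$ with $n\ge4$ fixed. We will prove matching necessary and sufficient conditions for \eqref{eq:loss}, including the leading constant, with high probability and uniformly in the dimension.

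\subsection{Motivation and main result}
Two activation functions are offered in \cite{LCW}, both of them smooth, while the algorithms in \cite{CC,WGE} truncate abruptly. This suggests the following question, which does not seem to have been considered.
\begin{quote}
\emph{How does the number of equations depend on the shape of the activation function, and which shape is best?}
\end{quote}
We answer it for fixed $\beta$ and a narrow window $w=\gamma-\beta$, the regime which connects smooth and abrupt truncation. The proof in \cite{LCW} does not reach this regime, since it needs $\gamma^{9/2}e^{-0.245\beta}\|h''\|_\infty$ to be small. Write
\[
h(u)=\psi\big((u-\beta)/w\big).
\]
Here $\psi$ is a \emph{profile}: a nonincreasing right-continuous function equal to $1$ on $(-\infty,0)$ and to $0$ on $[1,\infty)$. We call $\psi$ \emph{regular} if it is $C^1$ and $\psi'$ is the integral of a function $\psi''$ of bounded variation supported in $[0,1]$. Its \emph{bending energy} is $\EN(\psi)=\int\psi''(u)^2du$.

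The constant in the threshold is built from truncated Gaussian moments. For $s\sim\mathcal N(0,1)$ let
\begin{gather*}
M_j=\E\big[s^{2j}\one{s^2<\beta}\big],\qquad \rho_*=\frac{M_1^2}{M_0M_2},\\
\kappa=\rho_*(M_2-M_1)^2+\frac{1+\rho_*^2}{2}(M_3-M_2)(M_0-M_1).
\end{gather*}
As $\beta\to\infty$ we have $\rho_*\to1/3$ and $\kappa\to4/3$. Put
\begin{equation}\label{eq:mstar}
K=\frac{8\beta^{3/2}e^{-\beta/2}}{\sqrt{2\pi}\,\kappa^2}\,\E\big[s^4(\rho_*\beta-s^2)^4\one{s^2<\beta}\big],
\qquad
m_*=K\,\EN(\psi)\,\frac{(n-2)\log(1/w)}{w^3}.
\end{equation}
Let $N$ be the largest number of spurious local minimizers of $f$ whose directions $\bz/\|\bz\|$ are pairwise at least $w$ apart. In what follows, $\beta_0$ is a sufficiently large absolute constant.

\begin{theorem}[Main result]\label{thm:main}
Fix $\beta\ge\beta_0$, a regular profile $\psi$ and $\epsilon\in(0,1/2)$. There are $w_0,c>0$ such that, for all $w\le w_0$, $n\ge3$ and $\bx\neq0$, each of the following holds with probability at least $1-w^{cn}$.
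\begin{itemize}
\item[(a)] If $m\ge(1+\epsilon)m_*$, the only local minimizers of $f$ are $\pm\bx$. When $\psi\in C^2$, the Hessian has a negative eigenvalue at every other critical point. If $m\ge(1+\epsilon)\frac{n-1}{n-2}m_*$, these conclusions hold for all $\bx\ne0$ simultaneously.
\item[(b)] If $nw^{-2}\le m\le(1-\epsilon)m_*$, then $f$ has spurious local minimizers, and $N\ge w^{-(n-2)(1-m/m_*-\epsilon)}$.
\item[(c)] If $\epsilon m_*\le m\le m_*$, then $N\le w^{-(n-2)(1-m/m_*+\epsilon)}$.
\end{itemize}
\end{theorem}

The shape of the activation function thus enters only through its bending energy. Minimizing this energy is a classical problem \cite{Hol}. Every regular profile satisfies $\int_0^1(u-\frac12)\psi''(u)\,du=1$. By the Cauchy--Schwarz inequality $\EN(\psi)\ge12$, with equality only for the cubic spline
\[
\psi(u)=1-3u^2+2u^3,\qquad 0\le u\le1 .
\]
Our second theorem says that nothing is gained from an irregular profile, or from one that is tuned to $n$, $m$ and $w$.

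\begin{theorem}[Optimality of the cubic spline]\label{thm:opt}
Fix $\beta\ge\beta_0$ and $\epsilon\in(0,1/2)$. There are $w_0,c>0$, depending only on $\beta$ and $\epsilon$, such that the following holds for every profile $\psi$ and all $w\le w_0$, $n\ge3$ and $\bx\ne0$. If
\[
nw_0^{-2}\le m\le(1-\epsilon)\,12K\,\frac{(n-2)\log(1/w)}{w^3},
\]
then $f$ has a spurious local minimizer with probability at least $1-(n/m)^{cn}$.
\end{theorem}

The hard truncation $h=\mathbf 1_{[0,\beta)}$ fits in every window. It therefore has spurious local minimizers with high probability for each $m\ge nw_0^{-2}$, so the smoothness assumption of \cite{LCW} cannot be dropped.

Informally, \eqref{eq:mstar} arises as follows. The expected loss has an $(n-2)$-dimensional sphere of saddle points orthogonal to $\bx$, with angular curvature about $-\kappa$ towards $\bx$. The empirical curvature has variance proportional to $\EN(\psi)/(mw^3)$, and it takes about $w^{-(n-2)}$ nearly independent values on this sphere. The largest of them crosses zero at $m_*$. Positive curvature in one direction does not by itself give a local minimum, or even a critical point. The main step of the proof shows that an extreme fluctuation in this one direction forces $f$ to rise in \emph{all} tangent directions.

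Several ingredients have precedents. The curvature towards the signal is used to exclude minima in \cite{SQW,LCW}, and inside a first moment count in \cite{MBB}. Our estimate of the largest fluctuation resembles the random energy model \cite{Der}, and is a dimension-uniform relative of the law of the logarithm for kernel estimators \cite{Stu,GG02}. The principle that an extreme fluctuation has a prescribed local shape is familiar from functional versions of that law \cite{DM}. Strengthening a weak second moment bound by concentration is a device of Frieze \cite{Fri}.

\subsection{Illustration}
The table compares the cubic spline with the functions $h_1$ and $h_2$ of \cite{LCW}. The profile of $h_2$ is $1-u$ on $[0.1,0.9]$, with quintic pieces at the two ends. Each piece contributes $1440\int_0^1v^2(5v^2-8v+3)^2dv=384/7$ to the energy.
\begin{center}
\begin{tabular}{l|c|c}
\hline
Profile on $[0,1]$ & $\EN(\psi)$ & $m_*$ relative to the optimum\\
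\hline
$1-3u^2+2u^3$ & $12$ & $1$\\
$h_1$: $1-10u^3+15u^4-6u^5$ & $120/7$ & $10/7$\\
$h_2$: ramp with rounded corners & $768/7$ & $64/7$\\
\hline
\end{tabular}
\end{center}
In a narrow window, $h_1$ needs about $43\%$ more equations than the cubic spline, and $h_2$ needs more than nine times as many. If a $C^2$ profile is required, the value $12$ can be approached but not attained.

\subsection{Organization and notation}
Section~\ref{sec:landscape} describes the landscape region by region and deduces the two theorems above. Section~\ref{sec:proofs} proves the regional statements from lemmas that are established in Section~\ref{sec:tech}. Section~\ref{sec:conclusion} lists what remains open.

By homogeneity we take $\|\bx\|=1$. We always assume that $\beta\geq\beta_0$, that $m\ge nw^{-2}$ and that $w$ is sufficiently small, and we write
\[
L=\log(1/w),\qquad H=(n-2)L,\qquad B=\sqrt{2H/(mw^3)} .
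\]
Note that $nL\le3H$. The symbol $o(1)$ refers to $w\to0$. Positive constants $C,c$, the $O(\cdot)$ and $o(\cdot)$ bounds, and the required smallness of $w$ are uniform in $n$, $m$ and all vectors. They may depend on $\beta$, $\epsilon$ and a test function $\phi$ introduced below. They depend on $\psi$ only in statements which assume that $\psi$ is regular.

\section{Geometric landscape of the activated loss}\label{sec:landscape}
Write $\bz=\sqrt\rho\,\bt$ with $\|\bt\|=1$, and let $q=\bt^\top\bx$. We split $\R^n\setminus\{0\}$ into three regions:
\begin{itemize}
\item $\MR_1=\{\bz:\min(\|\bz-\bx\|,\|\bz+\bx\|)\le w^{1/3}\}$, around the solutions;
\item $\MR_3=\{\bz:|q|\le Lw,\ |\rho-\rho_*|\le w^{1/3}\}$, around the sphere of saddle points;
\item $\MR_2$, consisting of all remaining points.
\end{itemize}
The first two theorems hold on both sides of the threshold.

\begin{theorem}\label{thm:R1}
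Let $\psi$ be regular and $m\ge\epsilon m_*$. With probability at least $1-Ce^{-H}$,
\[
(\bz-\bx)^\top\nabla f(\bz)\ge10^{-3}\|\bz-\bx\|^2
\]
for all unit vectors $\bx$ and all $\bz$ with $\|\bz-\bx\|\le w^{1/3}$.
\end{theorem}

\begin{theorem}\label{thm:R2}
Let $\psi$ be regular and $m\ge\epsilon m_*$. With probability at least $1-Ce^{-H}$, there is no unit vector $\bx$ for which $f$ has a critical point in $\MR_2$.
\end{theorem}

For $|q|<1$, the \emph{meridian} through $\bz$ is the curve
\[
\alpha\mapsto\sqrt\rho\,\Big(\bt\cos\alpha+\frac{\bx-q\bt}{\sqrt{1-q^2}}\sin\alpha\Big).
\]
We call $\bz$ \emph{unstable} if $f$ is strongly concave in $\alpha$ along this curve near $\alpha=0$. An unstable point is not a local minimizer. If $f$ is $C^2$, its Hessian at an unstable critical point has a negative eigenvalue.

\begin{theorem}\label{thm:R3a}
Let $\psi$ be regular and $m=\mu m_*$. Each of the following holds with probability at least $1-Ce^{-cH}$.
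\begin{itemize}
\item[(a)] If $\mu\ge1+\epsilon$, every point of $\MR_3$ is unstable. If $\mu\ge(1+\epsilon)\frac{n-1}{n-2}$, this is true for all unit vectors $\bx$ simultaneously.
\item[(b)] If $\epsilon\le\mu\le1$, the directions of the points of $\MR_3$ that are not unstable can be covered by at most $e^{(1-\mu+\epsilon)H}$ balls of radius $w/L$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:R3b}
Fix $\phi\in C_c^\infty(\R)$ with $\int\phi^2=1$. Let $\psi$ be any profile for which $\Lambda:=\int\phi''\psi\ge1$, and let $\mu\in[\epsilon,1-\epsilon]$. If
\begin{equation}\label{eq:below}
nw^{-2}\le m\le(1-\epsilon)\,\mu K\Lambda^2Hw^{-3},
\end{equation}
then with probability at least $1-Ce^{-cH}$ the region $\MR_3$ contains at least $e^{(1-\mu-\epsilon)H}$ spurious local minimizers whose directions are pairwise at least $w$ apart.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
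For small $w$ we have $Ce^{-cH}\le w^{c'n}$ with $c'>0$. Since $f$ is even, Theorems~\ref{thm:R1} and \ref{thm:R2} place all critical points other than $\pm\bx$ in $\MR_3$. Parts (a) and (c) now follow from Theorem~\ref{thm:R3a}, because a ball of radius $w/L$ contains at most one of the directions counted by $N$.

For (b), note that $\int\phi''\psi=\int\phi\psi''$. Choosing $\phi$ close to $\psi''/\sqrt{\EN(\psi)}$ in $L^2$ gives $\Lambda\geq1$ and $\Lambda^2\ge(1-\epsilon/4)\EN(\psi)$. Let $\mu=m/m_*+\epsilon/2$. Then $m/m_*\le(1-\epsilon/2)\mu\le(1-\epsilon/4)^2\mu$, so Theorem~\ref{thm:R3b} applies with $\epsilon/4$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Take $\phi(u)=\lambda(u-\frac12)$ on $[0,1]$. Cut it off outside this interval so quickly that $\int\phi^2=1$ holds with $\lambda\ge\sqrt{12(1-\epsilon/4)}$. Since $\phi''=0$ on $[0,1]$, \emph{every} profile has
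\[
\Lambda=\int_{-\infty}^0\phi''=\phi'(0)=\lambda .
\]
If $m\ge nw^{-2}$, apply Theorem~\ref{thm:R3b} with $\mu=1-\epsilon/2$ and with $\epsilon/4$ in place of $\epsilon$. The probability has the required form because $n/m\ge w^4$. If $m<nw^{-2}$, put $w'=\sqrt{n/m}\in(w,w_0]$. The same $h$ is an activation function of width $w'$, with profile $\psi(w'u/w)$. For small $w_0$, the value $m=n(w')^{-2}$ lies in the range just treated for this width.
\end{proof}

\section{Proofs for Section~\ref{sec:landscape}}\label{sec:proofs}
\subsection{Technical lemmas}
For a function $g$ of a standard Gaussian vector $\ba$, let $Pg=\E g(\ba)$ and $P_mg=\frac1m\sum_kg(\ba_k)$. We use the normalizations
\[
\langle g,g'\rangle_w=\frac{P(gg')}{w},\qquad \|g\|_w^2=\langle g,g\rangle_w,\qquad
\G g=\sqrt{\frac{m}{2wH}}\,(P_m-P)g,
\]
so that
\begin{equation}\label{eq:split}
P_mg=Pg+Bw^2\,\G g .
\end{equation}
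A class of functions is called \emph{tame} if, for some constant $C_0$, it has the following form. There is a list of at most $C_0$ functions $b:\R\to\R$, each with supremum norm and total variation at most $C_0$. Every member of the class is a sum of at most $C_0$ terms. Every term is a scalar in $[-C_0,C_0]$ times at most $C_0$ factors $b(\ba^\top\bv)$, with $b$ in the list and $\bv\in\R^n$. The list itself may depend on $w$ and $\psi$.

\begin{lemma}\label{lem:unif}
Let $\F$ be tame, and suppose that $\|g\|_w\le\lambda$ on $\F$, where $\lambda\ge w^{1/4}$. Then $\sup_\F|\G g|\le C\lambda$, both in expectation and with probability at least $1-Ce^{-H}$. In particular, with this probability, $\sup_\F|\G g|=o(1)$ if $\sup_\F\|g\|_w=o(1)$, and $\sup_\F|(P_m-P)g|\le\sqrt w$ for any tame class.
\end{lemma}

\begin{lemma}\label{lem:max}
(a) If $|g|\le C$, $\|g\|_w\le1+o(1)$ and $0<\lambda\le C$, then $\Pr(\G g\ge\lambda)\le e^{-(\lambda^2-o(1))H}$.

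(b) Let $\mu\in[\epsilon,1]$, and let $\{g_i\}$ be a tame class of $\lceil e^{\mu H}\rceil$ functions. Assume that $\|g_i\|_w=1$, $|Pg_i|\le Cw$, and $\langle g_i,g_j\rangle_w\le o(1)$ for $i\ne j$. Then, for fixed $\delta\in(0,1)$,
\[
\Pr\big(\max\nolimits_i\G g_i\ge\sqrt\mu-\delta\big)\ge1-Ce^{-c\delta^2H}.
\]
\end{lemma}

From now on $s=\ba^\top\bx$ and, unless stated otherwise, $t=\ba^\top\bt$.

\begin{lemma}\label{lem:move}
Let $b$ vanish outside $[-C_0,C_0]$ and have total variation at most $C_0$. If $\bt,\bt'$ are unit vectors and $|\bt^\top\bx|\le1/2$, then for $|s|\le C_0$,
\[
\E\big[(b(\ba^\top\bt)-b(\ba^\top\bt'))^2\,\big|\,s\big]\le C\|\bt-\bt'\| .
\]
\end{lemma}

We treat the normalization $\|\by\|_1/m$ as a parameter $\nu$ with $|\nu-1|\le\sqrt w$. Define
\[
\ell(t,s)=\tfrac12(\rho t^2-s^2)^2h(t^2)h(s^2/\nu),\qquad F=P\ell .
\]
Thus $f=P_m\ell$ when $\nu=\|\by\|_1/m$. All estimates below are uniform in $\nu$, so Lemma~\ref{lem:radial} allows us to substitute this random value. We regard $F$ either as a function of $\bz$ or as a function of $(\rho,q)$. It is even in $q$.

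\begin{lemma}\label{lem:pop}
(a) If $\rho\in[1/4,2]$ and $|q|\le1/2$, then $\partial_q^2F\le-1/2$.

(b) If $|\rho-\rho_*|\le w^{1/3}$ and $|q|\le2Lw$, then $\partial_q^2F=-\kappa+o(1)$ and $F\ge c$.

(c) If $\psi$ is regular, $\rho\in[1/4,2]$ and $q\ge1/2$, then $|\bz^\top\nabla F|+|\bx^\top\nabla F|\ge c\|\bz-\bx\|^2$.
\end{lemma}

\begin{lemma}\label{lem:radial}
With probability at least $1-Ce^{-H}$, the following holds for all unit vectors $\bx$ and $\bt$. We have $|\,\|\by\|_1/m-1|\le\sqrt w$, and $f>0$ on $\MR_3$. The function $\rho\mapsto f(\sqrt\rho\,\bt)$ is a strictly convex quadratic with minimizer $\hat\rho(\bt)\in[1/4,2]$. If $|q|\le Lw$, then $|\hat\rho(\bt)-\rho_*|\le C\sqrt w$.
\end{lemma}

The last lemma links the curvature towards $\bx$ to the other directions. Let $\chi(u)=e^{-u/2}/\sqrt{2\pi u}$ be the density of $s^2$, and set
\[
\Gamma(s)=2\beta(\rho_*\beta-s^2)^2\one{s^2<\beta},\qquad J_j=\E[\Gamma(s)^2s^{2j}],\qquad \sigma=\sqrt{\chi(\beta)J_2} .
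\]
Then $K=2\sigma^2/\kappa^2$. For a unit vector $\bu\perp\bx$ and $\phi$ as in Theorem~\ref{thm:R3b}, define
\[
\Phi_{\bu}=c_w\,\phi\Big(\frac{(\ba^\top\bu)^2-\beta}{w}\Big)\Gamma(s)s^2,
\]
with $c_w>0$ chosen so that $\|\Phi_{\bu}\|_w=1$. Since $\ba^\top\bu$ and $s$ are independent, $c_w=1/\sigma+o(1)$. For $\eta\in(0,1]$, $r=\eta w$ and a unit vector $\btau\perp\bu$, define the increment
\[
D^{\rho,\nu}_{\bu,\btau}=\ell\big(\ba^\top(\bu\cos r+\btau\sin r),s\big)-\ell(\ba^\top\bu,s).
\]
We omit the superscripts when $(\rho,\nu)=(\rho_*,1)$.

\begin{lemma}\label{lem:cov}
Let $\xi=\btau^\top\bx$ and $\Lambda=\int\phi''\psi$. Uniformly in the profile and in $\eta$,
\[
\langle D_{\bu,\btau},\Phi_{\bu}\rangle_w=\frac{\eta^2}{2}\,\sigma\Lambda\Big(\xi^2+(1-\xi^2)\frac{J_1}{J_2}\Big)+O(\eta^3)+o(1).
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:R1}}
Here and in the next two proofs, $m\ge\epsilon m_*$ gives $B\le C$. Write $\bz=\bx+d\be$ with $\|\be\|=1$ and $0<d\le w^{1/3}$, and put $\omega=\ba^\top\be$. By the gradient formula \eqref{eq:grad}, we have $d^{-2}(\bz-\bx)^\top\nabla\ell=T_1+T_2$, where
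\begin{align*}
T_1&=2\omega^2(2s+d\omega)(s+d\omega)\,h(t^2)h(s^2/\nu),\\
T_2&=\rho^{-1/2}d\,\omega^2(2s+d\omega)^2\,t\,(\omega-t\,\bt^\top\be)\,h'(t^2)h(s^2/\nu).
\end{align*}
Both terms vanish unless $|s|,|t|\le C$, and in that case $d|\omega|=|\sqrt\rho\,t-s|\le C$. Considering $|\omega|\le L$ and $|\omega|>L$ separately, we obtain
\begin{equation}\label{eq:T}
T_1+T_2\ge10^{-2}\mathbf 1_E-CdL^3\big(1+w^{-1}\one{\beta\le t^2\le\beta+w}\big)-Cw^{-1}\omega^2\one{|\omega|>L},
\end{equation}
where $E=\{\frac12\le|s|\le1,\ \frac1{10}\le|\omega|\le3\}$. Whatever the correlation of $s$ and $\omega$, we have $\Pr(E)\ge0.299-0.080-0.003>0.21$. By Lemma~\ref{lem:unif} and \eqref{eq:split}, uniformly in all vectors,
\[
P_m\mathbf 1_E\ge0.2,\qquad P_m\one{\beta\le t^2\le\beta+w}\le Cw .
\]

For the last term of \eqref{eq:T}, let $Y(\be)=\big(\sum_k(|\ba_k^\top\be|-L/2)_+^2\big)^{1/2}$. This is a $1$-Lipschitz function of the data, and its mean is at most $w\sqrt m$. By Lemma~\ref{lem:gauss}, $Y(\be)\le2w\sqrt m$ except with probability $e^{-mw^2/2}\le e^{-cH/w}$. Take a union bound over a $w$-net of the sphere with at most $(3/w)^n$ points. The same lemma shows that $Y$ is $2\sqrt m$-Lipschitz in $\be$ with probability at least $1-2e^{-H}$. Hence $\sup_{\be} Y(\be)\le4w\sqrt m$, and
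\[
P_m\big[\omega^2\one{|\omega|>L}\big]\le4Y(\be)^2/m\le64w^2 .
\]
Averaging \eqref{eq:T} gives $P_m(T_1+T_2)\ge0.002-Cw^{1/3}L^3-Cw\ge10^{-3}$.\qed

\subsection{Proof of Theorem~\ref{thm:R2}}
By Lemma~\ref{lem:radial}, every critical point has $\rho=\hat\rho(\bt)\in[1/4,2]$. For $\rho$ in this interval, \eqref{eq:grad} shows that the functions $w\,\bz^\top\nabla\ell$ and $w\,\bx^\top\nabla\ell$ form a tame class. They are $O(w)$ outside the event $\beta\le t^2\le\beta+w$, so their norms $\|\cdot\|_w$ are bounded. Lemma~\ref{lem:unif} and \eqref{eq:split} then give, at every critical point of $f$,
\[
|\bz^\top\nabla F|+|\bx^\top\nabla F|\le CBw\le Cw .
\]
By symmetry assume $q\ge0$. If $q\ge1/2$, Lemma~\ref{lem:pop}(c) yields $\|\bz-\bx\|\le C\sqrt w$, so $\bz\in\MR_1$. If $q<1/2$, Lemma~\ref{lem:pop}(a) and the evenness of $F$ yield
\[
\frac q2\le|\partial_qF|=\frac{\sqrt\rho}{1-q^2}\,\big|(\bx-q\bt)^\top\nabla F\big|\le Cw .
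\]
Thus $q\le Lw$, and $\bz\in\MR_3$ by Lemma~\ref{lem:radial}.\qed

\subsection{Proof of Theorem~\ref{thm:R3a}}
Let $\mu_0=1$ if $\bx$ is fixed, and $\mu_0=\frac{n-1}{n-2}$ if $\bx$ ranges over the sphere. Among the pairs $(\bt,\bx)$ with $|q|\le Lw$, we choose a net such that every pair has a net point $(\bt',\bx')$ with
\[
\|\bt-\bt'\|\le w/L,\qquad\|\bx-\bx'\|\le1/L .
\]
A $k$-dimensional unit sphere is covered by $(C/\Delta)^k$ sets of diameter $\Delta\le1$. So $CL^2(CL/w)^{n-2}$ net points suffice when $\bx$ is fixed, and $(CL^2/w)^{n-1}$ suffice otherwise. In both cases the net has at most $e^{(\mu_0+o(1))H}$ points.

By \eqref{eq:curv}, the second derivative of $f$ along meridians is almost everywhere $w^{-2}P_mg$, where
\[
g=2t^2(\rho t^2-s^2)^2\,h(s^2/\nu)\,\frac{(s-qt)^2}{1-q^2}\,\psi''\Big(\frac{t^2-\beta}{w}\Big)+O(w).
\]
We compare $g$ with $\Psi_{\bt,\bx}=\psi''((t^2-\beta)/w)\,\Gamma(s)s^2$ on the slightly larger set of parameters
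\begin{equation}\label{eq:cell}
|\rho-\rho_*|\le w^{1/3},\qquad|q|\le2Lw,\qquad\|\bt-\bt'\|\le2w/L,\qquad\|\bx-\bx'\|\le1/L .
\end{equation}
Where the factor $\psi''$ is nonzero we have $t^2=\beta+O(w)$. Also $h(s^2/\nu)=\one{s^2<\beta}$ unless $|s^2-\beta|\le C\sqrt w$. On bounded sets, the density of $(t,s)$ is $1+o(1)$ times the product of its marginals. These facts give
\[
\|g-\Psi_{\bt,\bx}\|_w=o(1),\qquad\|\Psi_{\bt,\bx}\|_w^2=\sigma^2\EN(\psi)+o(1).
\]
Lemma~\ref{lem:move} gives $\|\Psi_{\bt,\bx}-\Psi_{\bt',\bx}\|_w^2\le C/L$. Next apply that lemma to the function $\Gamma(s)s^2$, conditioning on $\ba^\top\bt'$. Since the factor $\psi''$ is nonzero with probability $O(w)$, we get $\|\Psi_{\bt',\bx}-\Psi_{\bt',\bx'}\|_w^2\le C/L$.

The differences $g-\Psi_{\bt',\bx'}$, over all net points and all parameters in \eqref{eq:cell}, therefore form a tame class of norm $o(1)$. By Lemma~\ref{lem:unif}, $\G g=\G\Psi_{\bt',\bx'}+o(1)$ uniformly. By \eqref{eq:meancurv} and Lemma~\ref{lem:pop}(b), $w^{-2}Pg=-\kappa+o(1)$. Finally, $m=\mu m_*$ means that $B=\kappa/(\sigma\sqrt{\mu\EN(\psi)})$. Thus \eqref{eq:split} becomes
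\begin{equation}\label{eq:Z}
w^{-2}P_mg=\kappa\Big(\frac{Z_{\bt',\bx'}}{\sqrt\mu}-1\Big)+o(1),\qquad Z_{\bt',\bx'}=\frac{\G\Psi_{\bt',\bx'}}{\sigma\sqrt{\EN(\psi)}},
\end{equation}
throughout \eqref{eq:cell}. If the right side is at most $-c$, then every point of $\MR_3$ assigned to $(\bt',\bx')$ is unstable.

By Lemma~\ref{lem:max}(a), $\Pr(Z_{\bt',\bx'}\ge\lambda)\le e^{-(\lambda^2-o(1))H}$. For (a), take $\lambda^2=(1+\epsilon/2)\mu_0$. A union bound shows that no net point reaches this level, except with probability $e^{-cH}$. For (b), take $\lambda^2=\mu-\epsilon/2$. The expected number of net points that reach this level is at most $e^{(1-\mu+\epsilon/2+o(1))H}$, and we apply Markov's inequality. In both cases, \eqref{eq:Z} is at most $-c$ at the net points below the level.\qed

\subsection{Proof of Theorem~\ref{thm:R3b}}
We use two small constants $\eta,\delta\in(0,1)$, to be chosen in Step 4. In this proof $C$, $c_0$ and the $O(\cdot)$ bounds do not depend on them. The $o(1)$ terms and the exponent $c$ in probability bounds may do so.

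\paragraph{Step 1: Patches on the equator.}
The unit sphere of $\bx^\perp$ contains the graph of $\bv\mapsto\sqrt{1-\|\bv\|^2}$ over the ball of radius $1/2$ in $\R^{n-2}$. Lifting to this graph does not decrease distances. By comparison of volumes, a ball of radius $R_1$ in $\R^{n-2}$ contains at least $(R_1/R_2)^{n-2}$ points at mutual distance at least $R_2$.

Put $R=Lw^{1-\mu}=o(1)$. In the ball of radius $1/4$, choose at least
\[
(12R)^{-(n-2)}=e^{(1-\mu-o(1))H}
\]
centers at mutual distance at least $3R$. Within distance $R$ of each center, choose $\lceil e^{\mu H}\rceil$ points at mutual distance at least $Lw$, and call the set of their lifts a \emph{patch}.

Any two lifted points $\bu\ne\bu'$, in the same patch or not, are at least $Lw$ apart and make an angle of at most $\pi/3$. The joint density of $(\ba^\top\bu,\ba^\top\bu')$ is therefore at most $C/(Lw)$. The product $\Phi_{\bu}\Phi_{\bu'}$ vanishes unless this pair lies in a set of area $O(w^2)$. Hence $|\langle\Phi_{\bu},\Phi_{\bu'}\rangle_w|\le C/L$. We also have $|P\Phi_{\bu}|\le Cw$.

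Fix a patch. By Lemma~\ref{lem:max}(b), with probability at least $1-Ce^{-cH}$ it contains a point $\hat\bu$ such that
\begin{equation}\label{eq:high}
\G\Phi_{\hat\bu}\ge\sqrt\mu-\delta^2 .
\end{equation}

\paragraph{Step 2: The extreme value determines the nearby increments.}
For each $\bu$ in the patch, take a $(1/L)$-net $\mathcal T_{\bu}$ of the unit sphere of $\bu^\perp$, with at most $(3L)^n=e^{o(H)}$ points. We can write
\begin{equation}\label{eq:product}
\ell=\sum_{j=0}^2e_j(s)\,t^{2j}h(t^2),\qquad e_j(s)=\tfrac12\tbinom2j(-\rho)^js^{4-2j}h(s^2/\nu).
\end{equation}
Lemma~\ref{lem:move} then gives $\|D_{\bu,\btau}\|_w\le C$. Let
\[
D^\perp_{\bu,\btau}=D_{\bu,\btau}-\langle D_{\bu,\btau},\Phi_{\bu}\rangle_w\Phi_{\bu}.
\]
The functions $\Phi_{\bu}\pm\delta D^\perp_{\bu,\btau}$ are bounded by $C$. By orthogonality, their norms are at most $1+C\delta^2$. As $\bu$ runs over the patch and $\btau$ over $\mathcal T_{\bu}$, there are at most $e^{(\mu+o(1))H}$ of them. Divide them by $1+C\delta^2$ and apply Lemma~\ref{lem:max}(a) at the level $\sqrt\mu+\delta^2$. With probability at least $1-e^{-cH}$, they all satisfy
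\[
\G\Phi_{\bu}\pm\delta\,\G D^\perp_{\bu,\btau}\le\sqrt\mu+C\delta^2 .
\]
Comparison with \eqref{eq:high} gives $|\G\Phi_{\hat\bu}-\sqrt\mu|\le C\delta^2$ and $|\G D^\perp_{\hat\bu,\btau}|\le C\delta$. Consequently
\begin{equation}\label{eq:shape}
\G D_{\hat\bu,\btau}=\sqrt\mu\,\langle D_{\hat\bu,\btau},\Phi_{\hat\bu}\rangle_w+O(\delta)\qquad\text{for all }\btau\in\mathcal T_{\hat\bu}.
\end{equation}

\paragraph{Step 3: From the net to all directions.}
Consider the tame class of all differences $D^{\rho,\nu}_{\bu,\btau}-D_{\bu,\btau'}$, with any unit $\bu\perp\bx$ and
\[
\|\btau-\btau'\|\le1/L,\qquad|\rho-\rho_*|\le w^{1/3},\qquad|\nu-1|\le\sqrt w .
\]
Replacing $(\rho,\nu)$ by $(\rho_*,1)$ changes each $e_j$ in \eqref{eq:product} by $o(1)$ in $L^2(P)$. Replacing $\btau$ by $\btau'$ moves $\bu\cos r+\btau\sin r$ by at most $w/L$. The conditional estimate in Lemma~\ref{lem:move} shows that both changes have norm $\|\cdot\|_w=o(1)$. By Lemma~\ref{lem:unif}, $\G$ is uniformly $o(1)$ on this class. Combining this with \eqref{eq:shape} and Lemma~\ref{lem:cov}, we obtain
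\begin{equation}\label{eq:alltau}
\G D^{\rho,\nu}_{\hat\bu,\btau}\ge\frac{\eta^2}2\sqrt\mu\,\sigma\Lambda\Big(\xi^2+(1-\xi^2)\frac{J_1}{J_2}\Big)-C(\eta^3+\delta)-o(1)
\end{equation}
for all such $\rho,\nu$ and all unit $\btau\perp\hat\bu$, where $\xi=\btau^\top\bx$.

\paragraph{Step 4: A local minimizer.}
By Lemma~\ref{lem:pop}(b) and the evenness of $F$,
\[
PD^{\rho,\nu}_{\bu,\btau}=F(\rho,\xi\sin r)-F(\rho,0)=-\tfrac12(\kappa+o(1))\,\xi^2\eta^2w^2 .
\]
The upper bound in \eqref{eq:below} says that $\kappa/B\le\sqrt{1-\epsilon}\,\sqrt\mu\,\sigma\Lambda$. Also $1\le\Lambda\le\|\phi''\|_{L^1}$. Therefore \eqref{eq:split} and \eqref{eq:alltau} give
\begin{align*}
\frac{P_mD^{\rho,\nu}_{\hat\bu,\btau}}{Bw^2}
&\ge\frac{\eta^2}2\sqrt\mu\,\sigma\Lambda\Big((1-\sqrt{1-\epsilon})\,\xi^2+(1-\xi^2)\frac{J_1}{J_2}\Big)-C(\eta^3+\delta)-o(1)\\
&\ge c_0\eta^2-C(\eta^3+\delta)-o(1),
\end{align*}
with $c_0>0$. Choose $\delta=\eta^3$, then $\eta$ small, and then $w$ small. The right side becomes positive. On the event of Lemma~\ref{lem:radial}, this means that
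\begin{equation}\label{eq:rim}
f(\sqrt\rho\,\bt)>f(\sqrt\rho\,\hat\bu)\qquad\text{whenever }\angle(\bt,\hat\bu)=r\text{ and }|\rho-\rho_*|\le w^{1/3}.
\end{equation}

Every profile is lower semicontinuous, and hence so is $f$. It thus attains its minimum over the compact set
\[
\{\sqrt\rho\,\bt:\ \angle(\bt,\hat\bu)\le r,\ |\rho-\rho_*|\le w^{1/3}\}\subset\MR_3 .
\]
At a minimizer, the angle is smaller than $r$ by \eqref{eq:rim}. By Lemma~\ref{lem:radial}, $\rho=\hat\rho(\bt)$ lies in the interior of its interval. So this point is a local minimizer of $f$ in $\R^n\setminus\{0\}$. It is spurious, because $f>0$ on $\MR_3$ and $f(\bx)=0$.

Each patch yields such a minimizer except with probability $Ce^{-cH}$. By Markov's inequality, at least half of the patches do so, except with probability $2Ce^{-cH}$. Directions obtained from different patches are at least $Lw-2w\ge w$ apart.\qed

\section{Proofs of technical lemmas}\label{sec:tech}
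\subsection{Proof of Lemma~\ref{lem:unif}}
For a fixed monotone $b$, the class $\{b(\ba^\top\bv):\bv\in\R^n\}$ is VC-subgraph of index $O(n)$ \cite[Lemmas 2.6.15 and 2.6.18]{VW}. If $|b|\le C$, its covering numbers at radius $\Delta\le1$ in $L^2$ of any probability measure are at most $(C/\Delta)^{Cn}$ \cite[Theorem 2.6.7]{VW}. A function of bounded variation is a difference of two bounded monotone functions. Covering bounds of this form are preserved by taking subclasses and a bounded number of sums and products of bounded classes. They therefore hold for every tame class.

We may assume $\lambda\le Cw^{-1/2}$, and we apply Lemma~\ref{lem:tal} with $V=w\lambda^2$. Since $V\ge w^{3/2}\ge nL/m$, the logarithm there is $O(L)$, and
\[
\E\sup_\F|(P_m-P)g|\le C\sqrt{VH/m}\le CV .
\]
For a large constant $C'$, the concentration bound shows that a deviation of $C'\sqrt{VH/m}$ has probability at most $Ce^{-H}$. This proves the first assertion. The assertion about classes of norm $o(1)$ follows at once. For the last one, take $\lambda=Cw^{-1/2}$ and note that $C\sqrt{H/m}\le Cw\sqrt L\le\sqrt w$.\qed

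\subsection{Proof of Lemma~\ref{lem:max}}
Bernstein's inequality gives
\[
\Pr(\G g\ge\lambda)\le\exp\Big(-\frac{H\lambda^2}{\|g\|_w^2+C\lambda\sqrt{H/(mw)}}\Big).
\]
Since $H/(mw)\le wL=o(1)$, part (a) follows.

For (b), let $S$ be the number of indices with $\G g_i\ge\sqrt\mu$. This event asks a sum with variance $mw(1+o(1))$ to exceed its mean by $\sqrt{2\mu mwH}$. Lemma~\ref{lem:kol} applies, since $H\ge L\to\infty$ and $H/(mw)\to0$. It shows that the probability is at least $e^{-(\mu+o(1))H}$, so $\E S\ge e^{-o(H)}$.

For $i\neq j$, applying (a) to $(g_i+g_j)/\sqrt2$ shows that both indices are counted with probability at most $e^{-(2\mu-o(1))H}$. Applying (a) to the diagonal terms as well, we get $\E S^2\le e^{o(H)}$. Hence $Z=\max_i\G g_i$ satisfies
\[
\Pr(Z\ge\sqrt\mu)\ge(\E S)^2/\E S^2\ge e^{-o(H)}.
\]
By Lemma~\ref{lem:unif}, $\E\max_i|(P_m-P)g_i|=o(w)$. Lemma~\ref{lem:tal} with $V=w$ therefore gives
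\[
\Pr(|Z-\E Z|\ge\delta/2)\le Ce^{-c\delta^2H}.
\]
For small $w$, the last two displays force $\E Z\ge\sqrt\mu-\delta/2$. Using the second display once more proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:move}}
Let $t'=\ba^\top\bt'$ and $\Delta=\|\bt-\bt'\|$. We may assume $\Delta\le1/4$. Condition on $s$. Then $t$ is Gaussian with variance at least $3/4$. Gaussian regression gives $t'-t=\lambda t+\zeta$, where $|\lambda|\le2\Delta$, $\zeta$ is independent of $t$, and $\E[|\zeta|\mid s]\le C\Delta$.

If a number $u\in[-C_0,C_0]$ lies between $t$ and $t'$, then
\[
|t-u|\le|\lambda|\,|t-u|+|\lambda u|+|\zeta|,
\]
and so $|t-u|\le C\Delta+2|\zeta|$. This has conditional probability at most $C\Delta$. Integrating in $u$ against the variation measure of $b$ gives $\E[|b(t)-b(t')|\mid s]\le C\Delta$. The lemma follows because $b$ is bounded.\qed

\subsection{Proof of Lemma~\ref{lem:pop}}
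Let $\delta_\beta$ denote quantities that tend to zero as $\beta\to\infty$, uniformly in $\psi$, $w\le1/4$, $|\nu-1|\le1/2$ and $\rho\in[1/4,2]$. The expected loss without activation is
\[
F_0=\tfrac12\big(3\rho^2-2\rho(1+2q^2)+3\big).
\]
The product $h(t^2)h(s^2/\nu)$ equals one outside the event $E_\beta=\{\max(t^2,s^2)\ge\beta/2\}$. For $|q|\le1/2$, the density $p_q$ of $(t,s)$ and its first three derivatives in $q$ are bounded by an absolute constant times $e^{-(t^2+s^2)/4}$. Differentiating $F=\iint\ell\,p_q$ gives $|\partial_q^2F+4\rho|\le\delta_\beta$. This proves (a) when $\beta_0$ is large.

For (b), replace $(\rho,q)$ by $(\rho_*,0)$ and the two activation factors by $\one{t^2<\beta}\one{s^2<\beta}$. This changes $\iint\ell\,p_q$ and $\iint\ell\,\partial_q^2p_q$ by $o(1)$. At $q=0$ we have $\partial_q^2p_q=(t^2-1)(s^2-1)p_0$. The two resulting integrals are therefore $\frac12M_0M_2(1-\rho_*^2)>0$ and $-\kappa$.

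For (c), put $d=\|\bz-\bx\|$ and test \eqref{eq:grad} against a unit vector $\be$. The residual $Q$ there equals $\ba^\top(\bz-\bx)\cdot\ba^\top(\bz+\bx)$. By H\"older's inequality on $E_\beta$, the mean of the first term differs from $\be^\top\nabla F_0$ by at most $\delta_\beta d$. Conditionally on $t$, the absolute value of the second term has mean at most an absolute constant times $d^2(1+|t|)^5|h'(t^2)|$. Since $\int|h'|=1$,
\[
\E\big[(1+|t|)^5|h'(t^2)|\big]\le\sup_{u\ge\beta}\,(1+\sqrt u)^5\chi(u)=\delta_\beta .
\]
As $d\le3$, we conclude that $\|\nabla F-\nabla F_0\|\le\delta_\beta d$.

The Hessian of $F_0$ at $\bx$ is $4\bm I+8\bx\bx^\top$. So there is an absolute $d_0>0$ with $(\bz-\bx)^\top\nabla F_0\ge2d^2$ for $d\le d_0$. For large $\beta_0$ we get $(\bz-\bx)^\top\nabla F\ge d^2$, which proves (c) in this range. For $d\geq d_0$, use
\[
\bz^\top\nabla F_0=2\rho(3\rho-1-2q^2),\qquad\bx^\top\nabla F_0=6\sqrt\rho\,q(\rho-1).
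\]
On $[1/4,2]\times[1/2,1]$, these vanish together only at $\rho=q=1$. By compactness, the sum of their absolute values exceeds a positive absolute constant when $d\ge d_0$. For large $\beta_0$ the same is true with $F$ in place of $F_0$.\qed

\subsection{Proof of Lemma~\ref{lem:radial}}
Lemma~\ref{lem:gauss} with $\lambda=\sqrt{2H}$ gives $|\,\|\by\|_1/m-1|\le C\sqrt{H/m}\le\sqrt w$ for all unit $\bx$. Let $U_j=t^{2j}s^{4-2j}h(t^2)h(s^2/\nu)$ for $j=0,1,2$. These functions do not depend on $\rho$, and
\[
2f=\rho^2P_mU_2-2\rho P_mU_1+P_mU_0 .
\]
They form a tame class, so $|P_mU_j-PU_j|\le\sqrt w$ uniformly. As in the preceding proof, $|PU_2-3|\le\delta_\beta$ and $|PU_1-1-2q^2|\le\delta_\beta$. Hence $P_mU_2>0$, and $\hat\rho=P_mU_1/P_mU_2$ lies in $[1/4,2]$.

The product of the activation factors differs from $\one{t^2<\beta}\one{s^2<\beta}$ on a bounded set of area $O(\sqrt w)$. For $|q|\le Lw$ this gives $PU_1=M_1^2+O(\sqrt w)$ and $PU_2=M_0M_2+O(\sqrt w)$, so $\hat\rho=\rho_*+O(\sqrt w)$. Finally, $f\ge F-C\sqrt w>0$ on $\MR_3$ by Lemma~\ref{lem:pop}(b).\qed

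\subsection{Proof of Lemma~\ref{lem:cov}}
We move the increment from $\ell$, which may be discontinuous, to the smooth function $\phi$. In this proof $t=\ba^\top\bu$ and $v=\ba^\top\btau$, so $t$ is independent of $(s,v)$. Define
\[
\Theta(t)=\phi\Big(\frac{t^2-\beta}w\Big)\frac{e^{-t^2/2}}{\sqrt{2\pi}},\qquad
\Theta_v(t)=\frac1{\cos r}\,\Theta\Big(\frac{t-v\sin r}{\cos r}\Big).
\]
Conditioning on $(s,v)$ and changing variables gives
\begin{equation}\label{eq:dual}
P(D_{\bu,\btau}\Phi_{\bu})=c_w\,\E\Big[\Gamma(s)s^2\int\ell(t,s)\big(\Theta_v(t)-\Theta(t)\big)\,dt\Big].
\end{equation}
The function $\Theta$ is supported within $O(w)$ of $\pm\sqrt\beta$, and $\|\Theta^{(j)}\|_{L^1}\le Cw^{1-j}$ for $j\le3$. Removing the factors $\cos r$ changes $\Theta_v$ in $L^1$ by at most $Cr^2(\|\Theta\|_{L^1}+\|t\Theta'\|_{L^1})\le Cw^2$. Taylor's formula for the remaining translation gives
\[
\Big\|\Theta_v-\Theta+(v\sin r)\,\Theta'-\tfrac12(v\sin r)^2\,\Theta''\Big\|_{L^1}\le C\big(|v|^3\eta^3w+w^2\big).
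\]

We insert this in \eqref{eq:dual}, using that $\ell$ is bounded. The linear term contributes nothing, since $\ell$ is even in $t$ and $\Theta'$ is odd. For the quadratic term, on the support of $\Theta$ we have
\[
\Theta''(t)=\frac{4t^2}{w^2}\,\phi''\Big(\frac{t^2-\beta}w\Big)\frac{e^{-t^2/2}}{\sqrt{2\pi}}+O(w^{-1}).
\]
Let $s^2<\beta$, so that $h(s^2)=1$. The substitution $t^2=\beta+wu$ yields
\begin{align*}
\int\ell(t,s)\Theta''(t)\,dt&=\frac{2\beta(\rho_*\beta-s^2)^2\chi(\beta)}w\int\psi(u)\phi''(u)\,du+O(1)\\
&=\frac{\chi(\beta)\Lambda\,\Gamma(s)}w+O(1).
\end{align*}
Dividing \eqref{eq:dual} by $w$, we arrive at
\[
\langle D_{\bu,\btau},\Phi_{\bu}\rangle_w=\frac{\eta^2}2\,c_w\chi(\beta)\Lambda\,\E\big[\Gamma(s)^2s^2v^2\big]+O(\eta^3+w).
\]
Since $\E[v^2\mid s]=\xi^2s^2+1-\xi^2$, the expectation equals $\xi^2J_2+(1-\xi^2)J_1$. It remains to recall that $c_w\chi(\beta)J_2=\sigma+o(1)$.\qed

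\section{Conclusion and outlook}\label{sec:conclusion}
For a narrow transition window, the number of equations needed to remove the spurious local minima of \eqref{eq:loss} is proportional to the bending energy of the activation function. This makes the cubic spline the asymptotically best monotone choice. The same quantity determines the exponential growth rate of the number of separated spurious minimizers below the threshold.

The results are asymptotic in $w$, and we have not estimated $\beta_0$ or $w_0$. They do not identify the best activation function for a wide window such as $\gamma=2\beta$, where the factor $\log(1/w)$ no longer dominates the other contributions to the entropy. They also concern the landscape only. The minimizers we construct are nearly orthogonal to $\bx$, as is a random initial point in high dimension. It would be interesting to know how far below $m_*$ they begin to trap gradient descent.

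\appendix
\section{Auxiliary lemmas}
The function classes in this paper are jointly measurable in $\ba$ and a parameter ranging over a Borel subset of a Euclidean space. This is enough for the measurability requirements below.

\begin{lemma}[{\cite[Proposition 2.1]{GG01}, \cite{Tal}}]\label{lem:tal}
Suppose that $|g|\le U$ and $Pg^2\le V\le U^2$ on $\F$. Suppose also that, for $0<\Delta\le1$, the covering numbers of $\F$ at radius $\Delta U$ in $L^2$ of every probability measure are at most $(A/\Delta)^k$, where $A\ge5$ and $k\ge1$. Let $\bar Y=\sup_\F|(P_m-P)g|$, and let $Y$ be either $\bar Y$ or $\sup_\F(P_m-P)g$. Then, for an absolute constant $C$ and all $\lambda>0$,
\begin{gather*}
\E\bar Y\le C\sqrt{\frac{kV}m\log\frac{AU}{\sqrt V}}+\frac{CkU}m\log\frac{AU}{\sqrt V},\\
\Pr(|Y-\E Y|\ge\lambda)\le C\exp\Big(-\frac{m\lambda^2}{C(V+U\E\bar Y+U\lambda)}\Big).
\end{gather*}
\end{lemma}

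\begin{lemma}[{Kolmogorov; see \cite[Lemma 8.1]{LT}}]\label{lem:kol}
For every $\delta>0$ there are $C_\delta,c_\delta>0$ with the following property. Let $X_k$ be independent and centered, with $|X_k|\le U$ and $\sum_k\E X_k^2=V$. If $C_\delta\sqrt V\le\lambda\le c_\delta V/U$, then
\[
\Pr\Big(\sum\nolimits_kX_k>\lambda\Big)\ge\exp\big(-(1+\delta)\lambda^2/(2V)\big).
\]
\end{lemma}

\begin{lemma}[{\cite[Proposition 5.34 and Corollary 5.35]{Ver}}]\label{lem:gauss}
A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda>0$ with probability at most $e^{-\lambda^2/2}$. For $m\geq n$, all singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt n+\lambda$ of $\sqrt m$, with probability at least $1-2e^{-\lambda^2/2}$.
\end{lemma}

\section{Gradient and curvature of the loss function}
Let $\psi$ be regular, and put $Q=(\ba^\top\bz)^2-s^2$. The gradient of $t=\ba^\top\bz/\|\bz\|$ in $\bz$ is $(\ba-t\bt)/\sqrt\rho$. Therefore
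\begin{equation}\label{eq:grad}
\nabla\ell=2Q\,(\ba^\top\bz)\,h(t^2)h(s^2/\nu)\,\ba+\rho^{-1/2}Q^2\,t\,h'(t^2)h(s^2/\nu)\,(\ba-t\bt).
\end{equation}

Along a meridian, $\rho$ and $s$ are constant, while $\partial_\alpha t=(s-qt)/\sqrt{1-q^2}$ and $\partial_\alpha^2t=-t$. The function $\partial_\alpha\ell$ is Lipschitz in $\alpha$, and almost everywhere
\begin{equation}\label{eq:curv}
w^2\,\partial_\alpha^2\ell=g:=w^2\Big(\frac{(s-qt)^2}{1-q^2}\,\partial_t^2\ell-t\,\partial_t\ell\Big).
\end{equation}
Here $g$ is defined at every point by the product rule and the chosen function $\psi''$. The term of $\partial_t^2\ell$ that contains $h''$ is $2t^2Q^2h''(t^2)h(s^2/\nu)$. Its other terms, and $\partial_t\ell$, are $O(1/w)$. The functions $h(t^2)$, $wh'(t^2)$ and $w^2h''(t^2)$ have bounded variation and bounded support, uniformly in $w$. Hence the functions $g$ with $\rho\le2$ and $|q|\le1/2$ form a tame class. Finally, dominated convergence gives
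\begin{equation}\label{eq:meancurv}
w^{-2}Pg=\partial_\alpha^2F=(1-q^2)\,\partial_q^2F-q\,\partial_qF .
\end{equation}

\begin{thebibliography}{99}\small
\bibitem{AMS} K.~Asgari, A.~Montanari, and B.~Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.
\bibitem{CHLW1} J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang. The global landscape of phase retrieval I: Perturbed amplitude models. arXiv:2112.07993, 2021.
\bibitem{CHLW2} J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang. The global landscape of phase retrieval II: Quotient intensity models. arXiv:2112.07997, 2021.
\bibitem{CHLW3} J.-F. Cai, M.~Huang, D.~Li, and Y.~Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416, 2022.
\bibitem{CLS} E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi. Phase retrieval via Wirtinger flow: Theory and algorithms. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
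\bibitem{CC} Y.~Chen and E.~J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.}, 70, 2017.
\bibitem{DM} P.~Deheuvels and D.~M. Mason. Functional laws of the iterated logarithm for the increments of empirical and quantile processes. \emph{Ann. Probab.}, 20, 1992.
\bibitem{Der} B.~Derrida. Random-energy model: An exactly solvable model of disordered systems. \emph{Phys. Rev. B}, 24, 1981.
\bibitem{Fri} A.~M. Frieze. On the independence number of random graphs. \emph{Discrete Math.}, 81, 1990.
\bibitem{GG01} E.~Gin\'e and A.~Guillou. On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37, 2001.
\bibitem{GG02} E.~Gin\'e and A.~Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38, 2002.
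\bibitem{Hol} J.~C. Holladay. A smoothest curve approximation. \emph{Math. Tables Aids Comput.}, 11, 1957.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LCW} Z.~Li, J.-F. Cai, and K.~Wei. Towards the optimal construction of a loss function without spurious local minima for solving quadratic equations. arXiv:1809.10520, 2018.
\bibitem{MBAB} A.~Maillard, G.~Ben~Arous, and G.~Biroli. Landscape complexity for the empirical risk of generalized linear models. In \emph{Mathematical and Scientific Machine Learning}, 2020.
\bibitem{MBB} A.~Maillard, T.~Bonnaire, and G.~Biroli. Topological exploration of high-dimensional empirical risk landscapes: General approach, and applications to phase retrieval. arXiv:2602.17779, 2026.
\bibitem{McR} A.~D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636, 2025.
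\bibitem{MBM} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.}, 46, 2018.
\bibitem{MS} A.~Montanari and B.~Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.
\bibitem{Stu} W.~Stute. A law of the logarithm for kernel density estimators. \emph{Ann. Probab.}, 10, 1982.
\bibitem{SQW} J.~Sun, Q.~Qu, and J.~Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.}, 18, 2018.
\bibitem{Tal} M.~Talagrand. New concentration inequalities in product spaces. \emph{Invent. Math.}, 126, 1996.
\bibitem{VW} A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{Ver} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.
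\bibitem{WGE} G.~Wang, G.~B. Giannakis, and Y.~C. Eldar. Solving systems of random quadratic equations via truncated amplitude flow. \emph{IEEE Trans. Inform. Theory}, 64, 2018.
\bibitem{WDJ} P.~Wang, M.~D\'iaz, and L.~Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.
\end{thebibliography}
\end{document}
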